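# Screening Identical Studies: When Individualized Fusion Learning Is Worse Than No Fusion

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Individualized fusion learning (*i*Fusion) compares each study with a target, discards those that look different, and combines the rest. This article asks whether that can be worse than using the target alone when all $K$ studies have exactly the same $p$-dimensional parameter. The estimates are independent and normal with known covariances. For the uniform-kernel Mahalanobis screen, the answer is no if the information matrices are simultaneously diagonalizable, as they are when $p=1$. For $p\ge2$ and general designs, the answer is yes. If each comparison has level $\alpha\le0.15$, the worst-case standardized mean squared error is of order $p+\alpha K$, against $p$ for the target alone. We then consider all invariant, nondegenerate screens that compare one study at a time with the target and do not depend on $K$. Linear growth in $K$ is avoided only if the mean weight of a scalar study is proportional to a fixed power of its own confidence density at the target's estimate. Weighting every study in this way at most doubles the error. Even so, for $p\ge3$, every accept-or-reject screen in the class does harm in some design, unless its decisions on scalar studies ignore the data. The proof uses a Besicovitch construction. Finally, one added check removes the harm for every design and every convex loss, and retains the oracle property under separation.

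**KEYWORDS** Confidence distribution; Fusion learning; Kakeya set; Matrix-weighted average; Preliminary test; Selection bias.

## 1. Introduction

Fusion learning combines the inferences drawn from separate data sources. Its individualized version, the *i*Fusion method of Shen, Liu, and Xie (2019), serves one target individual. Each source is summarized by a confidence distribution (CD; see Xie and Singh 2013) and receives a screen weight according to its distance from the target. The weighted CDs are then combined. For a fixed number $K$ of individuals and under a separation condition, the screen eventually finds the target's *clique*, and the result is as efficient as if the clique were known.

The application that motivated the method has more than 10,000 individuals. At that scale, a screen of conventional strictness will reject many genuine members of the clique. Such errors look benign, since they seem only to waste information. The natural test is the most favorable case, in which there is nothing to screen out. *If all individuals have exactly the same parameter, can iFusion be worse than the target's own estimate?*

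For $K=2$, this concerns the sometimes-pool estimators of Bancroft (1944) and Mosteller (1948). Pooling normal estimates with known covariances after a single test cannot hurt when the tested hypothesis is true (Judge and Bock 1978). The reason is that the pooled estimate is independent of the test statistic. That argument fails when several tests share the target's estimate.

More recently, Marienwald, Fermanian, and Blanchard (2021) and Blanchard, Fermanian, and Marienwald (2024) bounded the risk of test-then-average rules in high dimension. Jing et al. (2026) developed covariance-aware shrinkage for several sources, and Chakraborty and Maity (2026) quantified the cost of not knowing the sources' biases. In our question no source is biased. Two older multivariate results are closer in spirit. Chamberlain and Leamer (1976) showed that a matrix-weighted average can leave the convex hull of its inputs. Chiou and Cohen (1985) showed that pooling with *estimated* covariance matrices need not improve on one sample. Here the covariances are known, and the loss is created by screening.

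For independent normal estimates with known covariances, we obtain the following answers.

1. With the uniform-kernel Mahalanobis screen, *i*Fusion never hurts if the information matrices are simultaneously diagonalizable, whatever $K$ and the bandwidths.
2. In general designs of dimension $p\ge2$, its worst-case standardized error at test level $\alpha\le0.15$ has the order of $p$ plus the expected number of false rejections.
3. Among the invariant, nondegenerate pairwise screens of Section 2.2, only one form of weight for scalar individuals avoids linear growth in $K$.
4. For $p\ge3$, every accept-or-reject screen in that class does some harm, unless its decisions on scalar individuals ignore the data.
5. A simple check that is not pairwise removes the harm in every design.

Section 2 sets out the model and the screens. Section 3 treats commuting designs, and Section 4 treats general ones. Section 5 gives the corrected procedure, and Section 6 discusses the scope of the results. The proofs are in Appendix A.

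## 2. Methodology

### 2.1. Normal CDs and Their Combination

Individual-$k$ has a parameter $\theta_k\in\mathbb R^p$ and reports an estimate with distribution $N(A_k\theta_k,\Sigma_k)$. The reports are independent, the $\Sigma_k$ are known and nonsingular, and $A_k$ is a known $r_k\times p$ matrix of full row rank. Individual-1 is the target, and $A_1=I$. We call an individual *scalar* if $r_k=1$. The case $r_k<p$ corresponds to the heterogeneous designs in Section 4 of Shen, Liu, and Xie (2019).

After standardizing each report and reparameterizing linearly, we may write the data as

$$Y_k\sim N(A_k\theta_k,I),\qquad k=1,\dots,K,\qquad A_1=I.$$

The *design* is the list $(A_2,\dots,A_K)$, and $P_k=A_k^tA_k$ is the information matrix of individual-$k$. Its confidence density, viewed as a function of $\theta$, is $h_k(\theta)\propto\exp(-\|Y_k-A_k\theta\|^2/2)$. Given screen weights $w_k\in[0,1]$, the *i*Fusion estimator maximizes $h_1\prod_{k\ge2}h_k^{w_k}$ and equals

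$$T=(I+V)^{-1}\Big(Y_1+\sum_{k\ge2}w_kA_k^tY_k\Big),\qquad V=\sum_{k\ge2}w_kP_k. \tag{1}$$

We write $T_S$ and $V_S$ when the weights are the indicators of a set $S\subseteq\{2,\dots,K\}$.

The standardized mean squared error (MSE) is $R=\mathbb E\|T-\theta_1\|^2$. The individual approach, which uses $Y_1$, has $R=p$. Until Section 5 we assume *homogeneity*, that is, $\theta_1=\dots=\theta_K=\theta$.

### 2.2. Screen Weights

Let $D_k=Y_k-A_kY_1$ be the discrepancy between individual-$k$ and the target, and put

$$Q_k(y)=(Y_k-A_ky)^t(I+A_kA_k^t)^{-1}(Y_k-A_ky).$$

The *Mahalanobis screen* is

$$w_k=\mathbb 1\{Q_k(Y_1)\le b_k^2\}. \tag{2}$$

For $r_k=p$, this is formula (24) of Shen, Liu, and Xie (2019) with their preferred uniform kernel. Under homogeneity, $Q_k(Y_1)\sim\chi^2_{r_k}$. The screen has *level* $\alpha$ if each individual is rejected with probability $\alpha$.

More generally, a *pairwise screen* is a rule $w_k=W(A_k,D_k,U_k)\in[0,1]$. Here $W$ is a measurable function that does not depend on $K$, and the $U_k$ are iid auxiliary variables that permit randomization. We include in the definition two conditions on scalar individuals, for which $A_k=a^t$.

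- *Invariance.* The mean weight $\mathbb EW(a^t,d,U)$ is an even function $W_\lambda(d)$ that depends on $a$ only through $\lambda=\|a\|^2$.
- *Nondegeneracy.* No $W_\lambda$, $\lambda>0$, vanishes almost everywhere.

Invariance holds for any screen that is unaffected by a linear reparameterization or by a change in the sign of a report. Nondegeneracy says that no level of precision is excluded in advance.

## 3. Theoretical Properties for Commuting Designs

We call a design *commuting* if $P_2,\dots,P_K$ commute. In the original units, this means that one reparameterization makes all $K$ information matrices diagonal. Every design with $p=1$ or $K=2$ is commuting. So is every design whose individuals differ only in sample size.

**Theorem 1 (No harm for commuting designs).** Assume homogeneity and a commuting design, and use screen (2) with arbitrary bandwidths. Take orthonormal coordinates in which all $P_k$ are diagonal. Then:

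(i) $\mathbb EL(T-\theta)\le\mathbb EL(Y_1-\theta)$ for every loss $L(x)\ge0$ that is a coordinatewise nondecreasing function of $(|x_1|,\dots,|x_p|)$;

(ii) $\mathbb E(T-\theta)(T-\theta)^t\preceq I$.

Thus no linear combination of the parameters is estimated with larger MSE. For $p=1$, the absolute error of *i*Fusion is stochastically no larger than that of the individual approach, however unequal the variances. The accepted estimates are biased toward the target's error, but in a commuting design this bias never outweighs the gain.

## 4. Extension to Heterogeneous Model Designs

Without commutation, the same bias can be amplified.

**Example 1.** Let $\theta$ be the intercept and slope of a dose–response line shared by all individuals. The target estimates both. Every other individual uses a single dose and estimates the mean response there. Suppose these individuals form two groups, with nearly equal doses but different sample sizes. Screening pulls the accepted estimates of both groups toward the target's fitted value, but by different amounts. Formula (1) attributes the difference to the small gap between the doses, and so produces a large error in the slope.

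Theorem 2 gives the size of this effect, up to absolute constants.

**Theorem 2 (The cost of false rejections).** Assume homogeneity, $p\ge2$ and $K\ge3$, and use screen (2) at level $\alpha\in(0,0.15]$.

(i) Over all designs with $K$ individuals,

$$\max\Big\{p,\ \frac{\alpha(K-2)}{140}\Big\}\le\sup R\le\frac{5p}4+\alpha(K-1).$$

(ii) If every $P_k$ is nonsingular with condition number at most $\kappa$, then $R\le(\kappa+1/4)p$.

For fixed $p$, the worst-case error is therefore bounded in $K$ if and only if $\alpha=O(1/K)$. Part (ii) shows that the growth requires ill-conditioned information. None of this contradicts the asymptotic theory of Shen, Liu, and Xie (2019), in which $K$ is fixed and $\alpha\to0$.

One may hope that another kernel or another distance avoids the problem. Theorem 3 shows that essentially one choice does.

**Theorem 3 (Characterization of stable screens).** Assume homogeneity and $p\ge2$, and use a pairwise screen.

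(i) Either there are $\gamma\ge0$ and constants $\beta_\lambda\in(0,1]$ such that

$$W_\lambda(d)=\beta_\lambda e^{-\gamma d^2/2}\quad\text{for every }\lambda>0\text{ and almost every }d, \tag{3}$$

or there are designs, in which every individual but the target is scalar, with $\liminf_{K\to\infty}R/K>0$.

(ii) Suppose that every individual has mean weight $\beta(A_k)e^{-\gamma\|D_k\|^2/2}$, for a common $\gamma\ge0$. Then $R\le2p$ for every $K$ and every design. If the weights take only the values 0 and 1, then $R\le5p/4$.

The stable weights have a direct meaning in terms of CDs:

$$e^{-\gamma\|D_k\|^2/2}=\Big\{\frac{h_k(Y_1)}{\max_\theta h_k(\theta)}\Big\}^{\gamma}.$$

The kernel must be Gaussian, and the distance must use the source's covariance alone. Such a screen pulls every source toward the target by the same fraction $\gamma/(1+\gamma)$, so the two groups of Example 1 stay aligned. Adding the target's covariance to the distance, as a test of equality requires, destroys this alignment.

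The failure is not an artifact of singular information matrices.

**Corollary 1.** Assume homogeneity and $p\ge2$. Let $w_k=\mathcal K\{Q_k(Y_1)^{1/2}/b\}/\mathcal K(0)$, where $b>0$ is fixed and $\mathcal K$ is nonincreasing on $[0,\infty)$, positive near 0, and tends to 0. Then there are designs with all $P_k$ nonsingular for which $\liminf_{K\to\infty}R/K>0$.

This covers the uniform, Epanechnikov, quartic and Gaussian kernels.

It remains to ask whether the stable screens are actually harmless. For accept-or-reject decisions in three or more dimensions, they are not.

**Theorem 4 (Impossibility of harmless pairwise selection).** Assume homogeneity and $p\ge3$. Consider a pairwise screen, possibly randomized, with weights in $\{0,1\}$. If some $W_\lambda$ is not almost everywhere constant, then there is a design with $R>p$.

The idea is geometric. Under a stable screen, a very precise scalar individual is accepted only when the target's error lies near a certain plane. Two nearly parallel such individuals jointly supply moderate information along one direction in that plane. This information hurts where the target's error in that direction happens to be small, and helps elsewhere. We arrange many planes so that the parts on which they help overlap in a set of small probability, while the parts on which they hurt stay apart. The compression is that of Besicovitch (1928), in the binary form used by Keich (1999). Playing it against disjoint extensions is the device of Fefferman (1971).

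## 5. A Corrected Algorithm

Theorem 4 leaves room for rules that are not pairwise. The following one needs a single extra pass over the rejected individuals.

1. Apply screen (2) with a common bandwidth $b$. Let $\hat S$ be the accepted set, and compute $T=T_{\hat S}$.
2. Form the mirror image $Y_1^*=2T-Y_1$ of the target's estimate.
3. Report $T^M=T$ if $Q_k(Y_1^*)>b^2$ for every rejected $k$ and $\|T-Y_1\|\le b$. Otherwise report $T^M=Y_1$.

The first condition in Step 3 asks that each rejection would also have been made by the mirror image. It is analogous to the reversibility checks of Markov chain Monte Carlo (see, e.g., Neal 2003).

We now drop homogeneity. Let $\mathcal C=\{k\ge2:A_k\theta_k=A_k\theta_1\}$ be the clique, so that $T_{\mathcal C}$ is the oracle estimator.

**Theorem 5 (No harm and the oracle property).** For every design, every $b>0$ and all $\theta_1,\dots,\theta_K$:

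(i) for every convex loss $L\ge0$,

$$\mathbb E\big[L(T^M-\theta_1)\mathbb 1\{\hat S\subseteq\mathcal C\}\big]\le\mathbb E\big[L(Y_1-\theta_1)\mathbb 1\{\hat S\subseteq\mathcal C\}\big],$$

so that under homogeneity $T^M$ is never worse than $Y_1$;

(ii) $\mathbb E\|T^M-\theta_1\|^2\le(\sqrt p+b)^2$;

(iii) if $\|(I+A_kA_k^t)^{-1/2}A_k(\theta_k-\theta_1)\|>2b$ for every $k\ge2$ outside $\mathcal C$, then $\mathbb P(T^M\ne T_{\mathcal C})\le2K\,\mathbb P(\chi^2_p>b^2)$.

For the corrected rule, harm can come only from accepting an individual that really is different.

## 6. Concluding Remarks and Further Discussions

Screening is meant to protect the target from the biases of other individuals, but it also creates a bias among those it retains. With screen (2), this bias is benign for one parameter. With several parameters and nearly collinear designs, its cost can be proportional to the number of false rejections.

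The results suggest three remedies. A level of order $1/K$ bounds the cost, but admits more individuals that are truly different. The weights of Theorem 3(ii) bound it at every bandwidth, but discount sources much more precise than the target. The mirror check removes it, but may often decline to fuse when there are many false rejections.

Our lower bounds concern worst-case designs, and we have not optimized their constants. Estimated covariances and nonnormal reports are not covered. We do not know whether Theorem 1 extends to fractional kernel weights, or whether Theorem 4 holds for $p=2$.

## Appendix A

In Sections A.1–A.5, translation equivariance lets us take $\theta=0$, and we write $Z=Y_1$. Given $Z$, the pairs $(Y_k,w_k)$, $k\ge2$, are independent. The standard normal density and distribution function are $\phi$ and $\Phi$.

### A.1. Proof of Theorem 1

After rotating each $Y_k$, the rows of $A_k$ are multiples $a_{ki}e_i^t$ of distinct coordinate vectors. Then

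$$Q_k(z)=\sum_i\frac{(Y_{ki}-a_{ki}z_i)^2}{1+a_{ki}^2}.$$

Its distribution depends only on the $|z_i|$ and is stochastically nondecreasing in each of them.

Fix $S$. We have $T_S=Z-m$, where $m=-(I+V_S)^{-1}\sum_{k\in S}A_k^tD_k$. The vector $T_S$ is uncorrelated with $D_S=(D_k)_{k\in S}$, and hence independent of it. Given $D_S$, therefore, $Z\sim N(m,(I+V_S)^{-1})$, with independent coordinates.

Acceptance of the individuals in $S$ is determined by $D_S$. Given $D_S$ and $Z=z$, all the others are rejected with probability

$$g(z)=\prod_{k\ge2,\ k\notin S}\mathbb P\{Q_k(z)>b_k^2\},$$

which is nondecreasing in each $|z_i|$. By monotone convergence we may assume that $L$ is bounded. It then suffices to show that

$$\mathbb E\big[\{L(Z)-L(Z-m)\}g(Z)\mid D_S\big]\ge0.$$

Pass from $Z$ to $Z-m$ one coordinate at a time, and condition on the other coordinates. Each resulting term has the form

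$$\int\{\ell(|x|)-\ell(|x-m_i|)\}\,g_0(|x|)\,f(|x-m_i|)\,dx,$$

where $\ell$ and $g_0\ge0$ are nondecreasing and $f\ge0$ is nonincreasing. Averaging with the substitution $x\mapsto m_i-x$ turns this into

$$\frac12\int\{\ell(|x|)-\ell(|x-m_i|)\}\,\{g_0(|x|)f(|x-m_i|)-g_0(|x-m_i|)f(|x|)\}\,dx.$$

Both factors are nonnegative where $|x|\ge|x-m_i|$ and nonpositive elsewhere. This proves (i).

Changing the sign of coordinate $i$ in all the reports preserves their law and the weights, and changes the sign of $T_i$ only. So $\mathbb ETT^t$ is diagonal, and (ii) follows from (i) with $L(x)=x_i^2$. ∎

### A.2. Proof of Theorem 2

*Upper bounds.* Condition on $Z$ and the accepted set $S$. The $Y_k$, $k\in S$, are independent standard normal vectors conditioned on ellipsoids. Call their means $\mu_k$.

A standard normal vector conditioned on a convex set has covariance $\preceq I$ (Brascamp and Lieb 1976). The conditional covariance of $T$ therefore has trace at most $\operatorname{tr}\{V(I+V)^{-2}\}\le p/4$. Its conditional mean is

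$$M=(I+V)^{-1}\Big(Z+\sum_{k\in S}A_k^t\mu_k\Big).$$

The matrix $H$ that maps $(Z,(\mu_k)_{k\in S})$ to $M$ satisfies $HH^t=(I+V)^{-1}\preceq I$. Hence $\|M\|^2\le\|Z\|^2+\sum_{k\in S}\|\mu_k\|^2$.

Let $\pi_k=\mathbb E(w_k\mid Z)$. Then $\pi_k\mu_k=\operatorname{cov}(w_k,Y_k\mid Z)$, and Bessel's inequality gives $\pi_k^2\|\mu_k\|^2\le\pi_k(1-\pi_k)$. Thus $\mathbb E(w_k\|\mu_k\|^2)\le\mathbb E(1-\pi_k)=\alpha$. This proves the upper bound in (i).

For (ii), put $x_k=A_k^{-1}\mu_k$, $x_1=Z$ and $P_1=I$. For a given $k$, choose orthonormal coordinates in which $A_k$ is diagonal. Given its other coordinates, the $i$th coordinate of an accepted $A_k^{-1}Y_k$ is a centered normal variable conditioned on an interval centered at $Z_i$. Its mean lies between 0 and $Z_i$. Hence $\|x_k\|\le\|Z\|$.

With sums over $S\cup\{1\}$, we have $M=(\sum P_k)^{-1}\sum P_kx_k$, and so

$$\|M\|^2\sum\lambda_{\min}(P_k)\le M^t\Big(\sum P_k\Big)M\le\sum x_k^tP_kx_k\le\kappa\|Z\|^2\sum\lambda_{\min}(P_k).$$

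This proves (ii).

*Lower bounds.* If all $A_k\to0$, then $T\to Z$, and Fatou's lemma gives $\sup R\ge p$.

Next let $n=K-2$ and define $b$ by $2\{1-\Phi(b)\}=\alpha$. Then $b>\sqrt2$ and $\alpha\le2\phi(b)/b$. Take $A_2=e_1^t/\sigma$ and $A_3=\dots=A_K=bv^t$, where

$$v=e_1\cos\vartheta+e_2\sin\vartheta,\qquad \vartheta=\arcsin\{1/(b\sqrt n)\}.$$

Let $\sigma\to0$. On $\{|Z_1|<b\}$, individual-2 is eventually accepted and forces the first coordinate of $T$ to 0. The second coordinate tends to

$$\frac{Z_2+n^{-1/2}\sum_{k\ge3}w_kY_k}{1+n^{-1}\sum_{k\ge3}w_k},$$

whose denominator is at most 2.

Put $s=v^tZ$ and $s'=Z_2\cos\vartheta-Z_1\sin\vartheta$. These are independent and standard normal. Consider the event that $s'\in[0,2]$ and $s=b-x/b$ for some $x\in[0,1]$. On it, $Z_2=s\sin\vartheta+s'\cos\vartheta\ge0$, and $Z_1=s\cos\vartheta-s'\sin\vartheta$ lies in $(-b,b)$. Moreover, for $k\ge3$,

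$$\begin{aligned}\mathbb E(w_kY_k\mid Z)&=\phi\big(b\sqrt{1+b^2}-bs\big)-\phi\big(b\sqrt{1+b^2}+bs\big)\\&\ge\phi(x+\tfrac12)-\phi(1+\sqrt6)\ \ge\ 0.99\,\phi(x+\tfrac12).\end{aligned}$$

The image of this event under $Z\mapsto-Z$ contributes equally. Fatou's lemma and conditional Jensen now give

$$\sup R\ge2\cdot\frac n4\,\{\Phi(2)-\tfrac12\}\,\frac{\phi(b)}b\,(0.99)^2\int_0^1\phi(x+\tfrac12)^2\,dx.$$

The integral exceeds $0.0628$ and $\Phi(2)-\frac12>0.477$. So the right side exceeds $0.0146\,n\phi(b)/b\ge n\alpha/140$. ∎

### A.3. Proof of Theorem 3

(i) Consider a scalar individual with row $\sqrt\lambda\,v^t$, where $\|v\|=1$, and let $s=v^tZ$. Then

$$\mathbb E(w\mid Z)=\pi_\lambda(s):=\int W_\lambda(d)\,\phi(d+\sqrt\lambda s)\,\mathrm dd>0,$$

and differentiation under the integral gives

$$\mathbb E(wY\mid Z)=\sqrt\lambda\,\pi_\lambda(s)\mu_\lambda(s),\qquad \mu_\lambda:=-\frac{(\log\pi_\lambda)'}{\lambda}.$$

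The functions $\pi_\lambda$ and $\mu_\lambda$ are continuous.

*Case 1: $\mu_{\lambda_1}\not\equiv\mu_{\lambda_2}$ for some $\lambda_1,\lambda_2$.* Let $n=(K-1)/2$, and divide the sources as evenly as possible into two groups. Group $i$ has row $\sqrt{\lambda_i}\,v_i^t$, where $v_1=e_1$ and $v_2=(1-1/n)^{1/2}e_1+n^{-1/2}e_2$.

The estimator minimizes $\|x-Z\|^2+\sum_{k\ge2} w_k(Y_k-A_kx)^2$. Write $x_1=t_1$ and $x_2=\sqrt n\,t_2$, divide by $n$, and drop terms free of $(t_1,t_2)$. Given $Z$, Chebyshev's inequality shows that the remaining coefficients converge in probability to those of

$$t_2^2+a_1(t_1-m_1)^2+a_2(t_1+t_2-m_2)^2,$$

where $a_i=\lambda_i\pi_{\lambda_i}(Z_1)>0$ and $m_i=\mu_{\lambda_i}(Z_1)$. This quadratic is strictly convex. Its minimizer has $t_2=a(m_2-m_1)/(1+a)$, with $a=a_1a_2/(a_1+a_2)$. By Fatou's lemma,

$$\liminf_{K\to\infty}\frac Rn\ge\mathbb E\Big\{\frac{a(m_2-m_1)}{1+a}\Big\}^2>0.$$

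*Case 2: $\mu_\lambda$ does not depend on $\lambda$.* Let $\nu_\lambda$ be the probability measure with density proportional to $W_\lambda\phi$. The function

$$F_\lambda(s)=\int e^{-\sqrt\lambda\,sd}\,\nu_\lambda(\mathrm dd)$$

is entire and even. For real $s$ it equals $e^{\lambda s^2/2}\pi_\lambda(s)/\pi_\lambda(0)$. Hence $\lambda^{-1}\log F_\lambda$ does not depend on $\lambda$ on the real line.

In particular, $F_1=(F_{1/j})^j$ on the real line, and therefore on $\mathbb C$, for every positive integer $j$. A zero of $F_1$ would have multiplicity at least $j$ for every $j$, so $F_1$ has no zeros. Also $|F_1(s)|\le F_1(\operatorname{Re}s)\le e^{|s|^2/2}/\pi_1(0)$.

As in the proof of Cramér's (1936) decomposition theorem, Hadamard's factorization gives $F_1(s)=e^{\rho s^2/2}$. Thus $F_\lambda(s)=e^{\lambda\rho s^2/2}$, and $\nu_\lambda=N(0,\rho)$ for every $\lambda$. Since $\nu_\lambda$ has a density, $\rho>0$. This is (3) with $\gamma=1/\rho-1$, and $W_\lambda\le1$ forces $\gamma\ge0$ and $\beta_\lambda\le1$.

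(ii) Put $c=\gamma/(1+\gamma)$. Suppose first that the weights lie in $\{0,1\}$. Completing the square shows that, given $Z$ and the weights, the accepted reports are independent with

$$Y_k\sim N\big(cA_kZ,\,(1-c)I\big). \tag{A.1}$$

With $G=I-(1-c)V(I+V)^{-1}$, it follows that

$$R=\mathbb E\big[\|GZ\|^2+(1-c)\operatorname{tr}\{V(I+V)^{-2}\}\big]. \tag{A.2}$$

Since $0\preceq G\preceq I$, this is at most $5p/4$.

For general weights, let $\eta=(1-c)Z+\sum w_kA_k^t(Y_k-cA_kZ)$, so that $T-cZ=(I+V)^{-1}\eta$. Then

$$\|T-cZ\|^2\le J(w):=\eta^t(I+V)^{-1}\eta=\sup_x\{2x^t\eta-x^t(I+V)x\}.$$

For fixed data, $J$ is convex in $w$. Draw conditionally independent $B_k\sim\text{Bernoulli}(w_k)$. These are 0–1 weights with the same mean weights, so (A.1) applies to them. Writing $V_B=\sum B_kP_k$, Jensen's inequality gives

$$\begin{aligned}\mathbb EJ(w)\le\mathbb EJ(B)&=(1-c)^2\,\mathbb EZ^t(I+V_B)^{-1}Z+(1-c)\,\mathbb E\operatorname{tr}\{V_B(I+V_B)^{-1}\}\\&\le(1-c)(2-c)p.\end{aligned}$$

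Because $(1-c)(2-c)\le(\sqrt2-c)^2$, Minkowski's inequality yields $R^{1/2}\le\sqrt{2p}$. ∎

### A.4. Proof of Corollary 1

Complete each scalar row $a^t$ to a nonsingular matrix by adding $\varepsilon$ times an orthonormal basis of $a^\perp$. As $\varepsilon\to0$, $Q_k(Y_1)$ tends to $d^2/(1+\lambda)+U_k$. Here $d$ is the scalar discrepancy and $U_k\sim\chi^2_{p-1}$ is independent of it.

Since $\mathcal K$ has at most countably many discontinuities, $T$ converges almost surely to the estimator of the scalar design under a randomized pairwise screen. The mean weight of that screen is $W_\lambda(d)=f(d/\sqrt{1+\lambda})$. The function $f$ does not depend on $\lambda$, is positive near 0, and vanishes at infinity.

Condition (3) would make $\gamma(1+\lambda)$ independent of $\lambda$. Then $\gamma=0$ and $f$ is constant, a contradiction. Theorem 3(i) thus supplies scalar designs with $R$ of order at least $K$. By Fatou's lemma, their completions retain at least half of that risk when $\varepsilon=\varepsilon(K)$ is small enough. ∎

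### A.5. Proof of Theorem 4

By Theorem 3(i), we may assume (3) with $\gamma>0$. We use only scalar sources supported on the first three coordinates. The other coordinates of $T$ equal those of $Z$, so we may take $p=3$. From (A.2) and $G^2\succeq2G-I$,

$$R-p\ge(1-c)\,\mathbb E\Xi,\qquad \Xi=\operatorname{tr}\{V(I+V)^{-2}\}-2Z^tV(I+V)^{-1}Z.$$

Note that $\Xi\ge-2\|Z\|^2$. We construct a random finite design, independent of $Z$, with $\mathbb E\Xi>0$. Some realization of it then has $R>p$.

Write $\delta^2=z_1^2+z_3^2$ and $\omega=(1+\|z\|)^4$, evaluated at $Z$ inside expectations. The positive constants $c_1,c_2,\dots$ and $C$ depend only on $\gamma$.

*Step 1: A family of planes.* Fix an integer $N\ge1$ and a number $\Lambda\ge1$. Let $y_i=2(1-i/N)$ for $0\le i\le N$. For $t\in[0,1)$ with binary digits $\epsilon_i$, set

$$\xi(t)=\sum_{i=1}^N\epsilon_i2^{-i}y_i.$$

This function has values in $[0,2]$ and is constant on dyadic intervals of length $2^{-N}$. It is nondecreasing because the $y_i$ decrease. Plane $t$ is given by

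$$z_1=\xi(t)z_3+t(z_2/\Lambda-z_3). \tag{A.3}$$

Let $n(z)$ be the number of these planes through $z$, divided by $|z_2/\Lambda-z_3|$. Changing variables from $z_1$ to $t$ gives, for $F\ge0$,

$$\mathbb E\{F(Z)n(Z)\}=\int_0^1\!\!\iint F(z)\,\phi(z_1)\phi(z_2)\phi(z_3)\,dz_2\,dz_3\,dt, \tag{A.4}$$

with $z_1$ as in (A.3). In particular, $\mathbb E\{(1+\|Z\|)^6n\}\le C$. Let $H=\{z:n(z)>0,\ |z_2|\le\Lambda|z_3|\}$. We need three facts.

(a) *We have $\mathbb E(n\mathbb 1\{n\le\Lambda\})\ge c_1/\Lambda$.* Suppose $2\le z_2\le3$ and $0\le z_3\le1/\Lambda$. The right side of (A.3) is then strictly increasing in $t$ and lies in $[0,5]$. Also $z_2/\Lambda-z_3\ge1/\Lambda$. So $n\le\Lambda$ on this set, and (A.4) gives the claim.

(b) *We have $\mathbb E(\omega\delta^2n\mathbb 1_{H^c})\le C/\Lambda^2$.* If $n(z)>0$ and $z\notin H$, then $|z_3|<|z_2|/\Lambda$. By (A.3), $|z_1|\le3|z_2|/\Lambda$, so $\delta^2\le10\|z\|^2/\Lambda^2$.

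(c) *For fixed $\Lambda$, $\mathbb P(Z\in H)\to0$ as $N\to\infty$.* In the coordinates $x=z_1/z_3$ and $y=1-z_2/(\Lambda z_3)$, the set $H$ is the union of the segments $x=\xi(t)-ty$, $0\le y\le2$. We have

$$\xi(t)-ty=\sum_{i\le N}\epsilon_i2^{-i}(y_i-y)-y\sum_{i>N}\epsilon_i2^{-i}.$$

Let $y\in[y_j,y_{j-1}]$, and fix the first $j-1$ digits. The remaining terms range over an interval of length at most

$$\sum_{i\ge j}2^{-i}\,\frac{2(i-j+1)}N+2^{1-N}=\frac{8\cdot2^{-j}}N+2^{1-N}.$$

So the section at height $y$ has length at most $4/N+2^{j-N}$, and the total area is at most $12/N$. The claim follows because the coordinates $(x,y)$ of $Z$ have a density.

*Step 2: The design.* Plane $t$ has normal $\nu(t)=(1,-t/\Lambda,t-\xi(t))$. Let $v=\nu/\|\nu\|$, and let $u$ be a unit vector orthogonal to $v$ and $e_2$. Then $|u^tz|\le\delta$.

Fix $\sigma,\tau>0$. The rows $a_\pm=v/\sigma\pm u$ all have the same length. By (3), given $Z=z$, a source with row $a_\pm^t$ is accepted with probability $qg_\pm$. Here $q\in(0,1]$ depends only on $\sigma$, and

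$$g_\pm=\exp\{-c(s\pm u^tz)^2/2\},\qquad s=v^tz/\sigma.$$

The *bundle* at $t$ consists of $m=\lceil1/q\rceil$ sources with each of the two rows. The design has one bundle at each point of a Poisson process on $[0,1)$ with intensity $\tau/\{\sigma\|\nu(t)\|\}$.

Call a bundle *active* if any of its sources is accepted. Call it *balanced* if exactly one source with each row is accepted. Since $1\le mq\le2$,

$$\mathbb P(\text{active}\mid z)\le4\exp\{-c(|s|-\delta)_+^2/2\}.$$

Since $(m-1)q<1$, we have $mqg(1-qg)^{m-1}\ge g(1-g)$ for $g\in[0,1]$. Consequently

$$\mathbb P(\text{balanced}\mid z)\ge c_2\,\mathbb 1\{\delta\le1,\ 2\le s\le3\}.$$

Given $z$, the numbers of active and balanced bundles are Poisson. Call their means $M$ and $M_1$, so that $M_1\le M$.

For almost every $z$, the function $v(t)^tz$ has at most one zero on each closed dyadic interval of Step 1. Each such zero is interior, and the derivative there has modulus $|z_2/\Lambda-z_3|/\|\nu\|$. Therefore, as $\sigma\to0$,

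$$\int_0^1\psi\Big(\frac{v^tz}\sigma\Big)\frac{\tau\,dt}{\sigma\|\nu\|}\to\tau n(z)\int\psi$$

for every bounded, piecewise continuous $\psi$ with Gaussian decay. It follows that

$$\limsup_{\sigma\to0}M\le C(1+\delta)\tau n,\qquad\liminf_{\sigma\to0}M_1\ge c_2(1-\delta^2)\tau n. \tag{A.5}$$

We now bound $\Xi$ according to the number of active bundles.

- If none is active, then $\Xi=0$.
- If exactly one is active, the range of $V$ lies in the span of its $v$ and $u$, so $z^tV(I+V)^{-1}z\le\sigma^2s^2+\delta^2$. If it is balanced, then $V=2vv^t/\sigma^2+2uu^t$, and the trace term in $\Xi$ is at least $2/9$. The probability of exactly one active bundle, which is balanced, is $M_1e^{-M}\ge M_1-M^2$.
- Two or more are active with probability at most $M^2/2$.

The term $\sigma^2s^2$ contributes $o(1)$, by the limit above. Hence

$$\mathbb E(\Xi\mid z)\ge\tfrac29M_1-2\delta^2M-(1+\|z\|^2)M^2-o(1).$$

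Use this with (A.5) where $\tau n\le1$, and use $\Xi\ge-2\|z\|^2$ elsewhere. Fatou's lemma gives

$$\frac1\tau\liminf_{\sigma\to0}\mathbb E\Xi\ge\mathbb E\big[(c_3-C\omega\delta^2)\,n\,\mathbb 1\{\tau n\le1\}\big]-C\,\mathbb E\Big[\omega n\min\Big(\tau n,\frac1{\tau n}\Big)\Big]. \tag{A.6}$$

*Step 3: Choice of parameters.* Restrict $\tau$ to the values $2^{-i}/\Lambda$, $i=1,\dots,J$. Over these values, $\min\{\tau n,1/(\tau n)\}$ sums to at most 4. Thus for one of them the last term of (A.6) has magnitude at most $C/J$. For that $\tau$, facts (a) and (b) show that the right side of (A.6) is at least

$$\frac{c_1c_3}\Lambda-\frac C{\Lambda^2}-\frac CJ-C\,2^J\Lambda\,\mathbb E(\omega\delta^2\mathbb 1_H).$$

Choose $\Lambda$ large, then $J$ large, and then, by (c), $N$ large. The expression is then positive. Hence $\mathbb E\Xi>0$ for small $\sigma$. ∎

### A.6. Proof of Theorem 5

(i) Fix $S\subseteq\mathcal C$. Let $\mathcal R_S$ replace $Y_k$ by $2A_kT_S-Y_k$ for $k\in S\cup\{1\}$, and leave the other reports unchanged. On the stacked reports of $S\cup\{1\}$, this is the orthogonal reflection in the column space of the stacked $A_k$. That space contains their mean vector. So $\mathcal R_S$ is an involution that preserves the law of the data.

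Let $E_S$ be the event that $\hat S=S$ and both conditions of Step 3 of the algorithm hold. The map $\mathcal R_S$ fixes $T_S$, interchanges $Y_1$ and $2T_S-Y_1$, and changes the sign of $D_k$ for $k\in S$. It therefore maps $E_S$ onto itself. Since $T_S$ is the midpoint of $Y_1$ and $2T_S-Y_1$, convexity gives

$$\mathbb E\{L(T_S-\theta_1)\mathbb 1_{E_S}\}\le\mathbb E\{L(Y_1-\theta_1)\mathbb 1_{E_S}\}.$$

On the rest of $\{\hat S=S\}$ we have $T^M=Y_1$. Summing over $S\subseteq\mathcal C$ proves (i).

(ii) This follows from $\|T^M-Y_1\|\le b$ and Minkowski's inequality.

(iii) Put $\varepsilon=\mathbb P(\chi^2_p>b^2)$. Each $k\in\mathcal C$ is rejected with probability at most $\varepsilon$.

By the reflection $\mathcal R_{\mathcal C}$, both $Y_1$ and $2T_{\mathcal C}-Y_1$ have distribution $N(\theta_1,I)$. Both are independent of the reports of the sources outside $\mathcal C$. Let $y$ be either vector, and let $k$ be such a source. Then $Q_k(y)$ is the squared norm of a normal vector with identity covariance and a mean of norm greater than $2b$. So $\mathbb P\{Q_k(y)\le b^2\}\le\varepsilon$.

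Finally, $Y_1-T_{\mathcal C}\sim N\{0,I-(I+V_{\mathcal C})^{-1}\}$ has norm greater than $b$ with probability at most $\varepsilon$. We have listed at most $2K$ events. If none occurs, then $\hat S=\mathcal C$ and $T^M=T_{\mathcal C}$. ∎
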